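# Sharp Thresholds for Finding Small Web Communities in Graphs and Balanced Digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A web community is a set of nodes each having most of its connections inside the set. Suppose one with $k$ nodes exists. We determine how far the majority requirement must be relaxed before a community with $k^{O(1)}$ nodes can be found. In a graph the threshold is one quarter. Any smaller fraction of internal connections can be achieved in polynomial time using maxflow. Achieving any larger fraction is NP-hard, even if $k\le n^{\epsilon}$ and the answer may contain a small constant fraction of all $n$ nodes. The result extends to balanced digraphs, where each out-degree is at most a constant times the in-degree. A second threshold appears when the promised community is stronger. In a graph, finding an unrelaxed web community with $k^{O(1)}$ nodes is NP-hard for every promised internal fraction from one half up to, but excluding, three quarters. From three quarters on, no witness-preserving reduction can prove hardness for answers of size $k^3$, provided one-way functions exist.**

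## I. Introduction

Web communities [2, 3] require every member of a group to be better connected to the group than to the rest of the network. The whole graph meets this requirement trivially, so the task of interest is to find a small community when there is one.

Chan, Al-Bashabsheh, Tam and Zhao [1] extended the definition to digraphs and gave a maxflow method that penalizes size. Their method has a parameter $\beta$ that rewards internal connections. In return, a member may miss the web community condition by $\beta$ times its in-degree. Their examples show that this slack uncovers compact groups that are otherwise lost.

However, the method comes with no bound on the size of its output relative to the smallest web community. It is also unclear whether the slack is a feature of one method or a price that every efficient method must pay. In this work, we show that it must be paid and determine the amount. In graphs and balanced digraphs, every slack $\beta>1/2$ suffices to find a community whose size is polynomial in that of the smallest web community. No slack $\beta<1/2$ suffices unless P = NP.

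More generally, let the promised community have slack $\gamma$, where negative slack means a stronger community, and let each out-degree be at most $\kappa$ times the in-degree. We prove NP-hardness for

$$\gamma\le\beta<\min\left\{\tfrac{1+\gamma}{2},\ \kappa+2\gamma\right\}.$$

Above the first term there is a polynomial-time algorithm. At and above the second term, a witness-preserving hardness proof would allow one to forge digital signatures. So, if one-way functions exist, neither term can be improved by such a proof.

Section II introduces communities with slack, and Section III states the results. Section IV gives the algorithm, Section V the hardness, and Section VI the limit on hardness. Appendix A compares the results and techniques with earlier work. Appendix B contains the two deferred proofs.

## II. Preliminaries

Consider a digraph on a set $V$ of $n$ nodes, with rational weights $a_{ij}\ge0$ and $a_{ii}=0$. It is a *graph* if the weights are symmetric. Write

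$$w(B,C):=\sum_{i\in B}\sum_{j\in C}a_{ij},\qquad b(B,C):=w(B,C)+w(C,B),$$

and $b_{ij}:=a_{ij}+a_{ji}$. The in-degree of $i$ is $d_i:=w(V,i)$, and $d(C):=\sum_{i\in C}d_i$. The digraph is *$\kappa$-balanced* if $w(i,V)\le\kappa d_i$ for all $i$. Every graph is 1-balanced.

**Definition 1** A *$\beta$-community* is a non-empty set $C\subseteq V$ with $w(i,C)>w(V\setminus C,i)-\beta d_i$ for all $i\in C$. Equivalently,

$$b(i,C)>(1-\beta)d_i\qquad\forall i\in C.\tag{1}$$

□

The 0-communities are the web communities of [1]. The sets returned in [1] with parameter $\beta$ and a non-negative size penalty are $\beta$-communities [1, Proposition 1]. In a graph, (1) says that every member has more than a fraction $(1-\beta)/2$ of its weight inside $C$.

A union of $\beta$-communities is again one. Hence, if a set $H$ contains a $\beta$-community, it contains a largest one, called its *$\beta$-core*. The core is found by repeatedly deleting nodes that violate (1).

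The cost function of [1] can be written as

$$f_\beta(A):=w(V\setminus A,A)-\beta d(A)=(1-\beta)d(A)-w(A,A).\tag{2}$$

**Proposition 1** *Let $\beta\in[0,1]$. If $f_\beta(A)<0$ for some $A\subseteq H$, then one maxflow computation returns a $\beta$-community contained in $H$.* □

PROOF Following [1], merge $V\setminus H$ into a source and join each $i\in H$ to a sink with capacity $\beta d_i$. The cut that puts $A$ on the sink side has value $f_\beta(A)+\beta d(H)$. A maxflow therefore gives the inclusion-wise minimal minimizer $C$ of $f_\beta$ over subsets of $H$. It is non-empty, and each $i\in C$ satisfies $0>f_\beta(C)-f_\beta(C\setminus\{i\})=(1-\beta)d_i-b(i,C)$. ■

The following example shows where the first threshold comes from.

**Example 1** Take a long cycle in a graph. Each node has weight $0.26$ to each of its two cycle neighbors and weight $0.48$ to the rest of the graph. The cycle is a web community. For $\beta>0.48$, any two adjacent nodes already form a $\beta$-community. For $\beta\le0.48$, no proper subset of the cycle does, because an end of a path violates (1). In this range, one missing node removes nodes arbitrarily far away. □

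## III. Two thresholds

Throughout, $\kappa\ge1$ and $-1<\gamma\le\beta<1$ are fixed rationals. Summing (1) over $C$ shows that no $\gamma$-community exists for $\gamma\le-1$.

**Definition 2** The *small community problem* $\mathrm{SC}(\gamma,\beta,c)$ is as follows. The input is a digraph and an integer $2\le k\le n$, with the promise that a $\gamma$-community with at most $k$ nodes exists. The task is to return a $\beta$-community with at most $k^c$ nodes. □

**Definition 3** A *witness-preserving reduction*, or Levin reduction, from 3SAT to $\mathrm{SC}(\gamma,\beta,c)$ consists of three deterministic polynomial-time maps:

1) The first turns a formula $\varphi$ into a digraph and an integer $k$.
2) The second turns $\varphi$ and any satisfying assignment into a $\gamma$-community with at most $k$ nodes.
3) The third turns $\varphi$ and any $\beta$-community with at most $k^c$ nodes into a satisfying assignment. □

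**Theorem 1** *If $\beta>(1+\gamma)/2$, there is a constant $c=c(\gamma,\beta,\kappa)$ such that $\mathrm{SC}(\gamma,\beta,c)$ can be solved in deterministic polynomial time on weighted $\kappa$-balanced digraphs.* □

**Theorem 2** *Let $\beta<\min\{(1+\gamma)/2,\ \kappa+2\gamma\}$ and $\epsilon>0$. There are constants $D$ and $\delta>0$, and a polynomial-time map from 3CNF formulas to unweighted $\kappa$-balanced digraphs with all in-degrees equal to $D$, such that in polynomial time:*

*(i) any satisfying assignment yields a $\gamma$-community with at most $n^\epsilon$ nodes;*

*(ii) any $\beta$-community with at most $\delta n$ nodes yields a satisfying assignment.*

*For $\kappa=1$, the digraphs are simple $D$-regular graphs.* □

Taking $\epsilon<1/c$ and $k=\lfloor n^\epsilon\rfloor$, and padding the formula so that $n$ is large, gives a witness-preserving reduction to $\mathrm{SC}(\gamma,\beta,c)$ for every $c$. The next theorem shows that the term $\kappa+2\gamma$ is needed.

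**Theorem 3** *Let $\beta\ge\kappa+2\gamma$ and $c\ge3$. If one-way functions exist, there is no witness-preserving reduction from 3SAT to $\mathrm{SC}(\gamma,\beta,c)$ on weighted $\kappa$-balanced digraphs.* □

Setting $\gamma=0$ and $\beta=0$ in turn gives the two corollaries below.

**Corollary 1** *On graphs, and on $\kappa$-balanced digraphs, $\mathrm{SC}(0,\beta,c)$ is solvable in polynomial time for some $c$ if $\beta>1/2$. It is NP-hard for every $c$ if $0\le\beta<1/2$. Moreover, for every $\epsilon>0$, it is NP-hard to approximate the smallest web community within $n^{1-\epsilon}$, even in regular graphs of constant degree.* □

**Corollary 2** *Let $p\in[1/2,1)$ be rational. Suppose a graph has a non-empty set of at most $k$ nodes, each with more than a fraction $p$ of its weight inside the set. Finding a web community with at most $k^c$ nodes is NP-hard for every $c$ if $p<3/4$. If $p\ge3/4$, $c\ge3$ and one-way functions exist, it is not NP-hard under witness-preserving reductions. In 2-balanced digraphs, by contrast, $\mathrm{SC}(\gamma,0,c)$ is NP-hard for every $\gamma\in(-1,0]$ and every $c$.* □

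For $\kappa\ge2$, and for graphs with $\gamma\ge-1/3$, the minimum in Theorem 2 equals $(1+\gamma)/2$. In these cases, Theorems 1 and 2 classify every $\beta$ other than the threshold itself.

Three questions are not settled here. The first is the complexity at $\beta=(1+\gamma)/2$. The second is the complexity above this value when no balance is assumed. The third is whether a polynomial-time algorithm exists for $\kappa+2\gamma\le\beta<(1+\gamma)/2$, where Theorem 3 excludes only reductions of the stated kind.

## IV. Computation

Assume $\beta>(1+\gamma)/2$, discard isolated nodes, and set

$$\eta:=1-\frac{2(1-\beta)}{1-\gamma},\quad \rho:=\frac{1-\gamma}{1+\kappa},\quad T:=\left\lceil\frac{32\ln k}{\eta^2}\right\rceil,\quad \pi:=\frac{\rho^T\eta^2}{128k^3}.$$

Both $\eta$ and $\rho$ lie in $(0,1)$. Let $K$ be the lazy random walk with $K_{ii}=1/2$ and $K_{ij}=b_{ij}/(2b(i,V))$ for $j\ne i$. For each seed $o\in V$, the algorithm performs two steps:

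1) Compute $H_o:=\{i\mid K^t(o,i)\ge\pi\text{ for some }0\le t<T\}$.
2) Minimize $f_\beta$ over subsets of $H_o$ as in Proposition 1. If the minimum is negative, return the minimal minimizer.

**Lemma 1** *If a $\kappa$-balanced digraph has a $\gamma$-community with at most $k$ nodes, then some $H_o$ contains a set $A$ with $f_\beta(A)<0$.* □

The lemma is proved in Appendix B. The set $A$ is a piece of the promised community that lies near $o$ and loses at most a fraction $\eta$ of its connections within that community.

PROOF (THEOREM 1) By Lemma 1 and Proposition 1, the algorithm returns a $\beta$-community inside some $H_o$. Each $K^t(o,\cdot)$ is a probability distribution, so $|H_o|\le T/\pi\le k^c$ with $c=O(\eta^{-2}\log(2/\rho))$. The algorithm computes $O(\log k)$ matrix powers and at most $n$ maxflows. ■

## V. Hardness

### A. AND/OR networks

An *AND/OR network* is a finite digraph of gates, possibly with cycles. Each gate has type AND or OR and has at least one child. A non-empty set $S$ of gates is *closed* if it contains all children of each of its AND gates and at least one child of each of its OR gates.

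**Proposition 2** *For every $\epsilon>0$, a 3CNF formula can be turned in polynomial time into an AND/OR network with $N$ gates, each having at most two children and two parents, such that in polynomial time:*

*(i) any satisfying assignment yields a closed set with at most $N^\epsilon$ gates;*

*(ii) any closed set with fewer than $N/12$ gates yields a satisfying assignment.*

*The number $N$ can be made larger than any given constant.* □

The proof is in Appendix B.

### B. From networks to digraphs

Condition (1) counts a connection at both of its ends, whereas a gate depends on its children in one direction only. We resolve this with chains like the one in Example 1 whose width decreases slowly. The narrow end of one chain depends on the wide end of the next but gives it almost no support.

PROOF (THEOREM 2) The assumptions on $\beta$ and $\gamma$ allow us to choose rationals $\sigma,\sigma'$ with

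$$\frac{1-\gamma}{4}<\sigma<\min\left\{\frac{1-\beta}{2},\frac12\right\},\qquad \max\left\{0,\frac{1-2\gamma-\kappa}{2}\right\}<\sigma'<\frac{1-\beta}{2}.\tag{3}$$

Note that $\sigma'<1$. Choose a large integer $M\ge\kappa$. Then choose a large integer $D$ that makes all degrees below integers and all block sizes even. Take the network of Proposition 2 with $\epsilon/2$ in place of $\epsilon$.

*Blocks.* Each gate gets a *head* block at level $M^2$ and two *arms* hanging from it. An arm is a sequence of blocks at levels $M^2-1,\dots,M+1$, followed by a *tail* block. A block at level $j$ has $Dj/\sigma$ nodes, and a tail has $D(M+1)/\sigma'$ nodes. Along each arm, starting at the head, the block at level $j$ is joined to the next block by $D^2j$ edges. An edge is a pair of opposite arcs.

For an AND gate with two children, each of the two tails *targets* the head of a different child. For every other gate, both tails target the heads of all its children. Each tail node sends $D(\kappa-\sigma')/2$ arcs to each target and receives $D(1-\sigma')/2$ arcs from it. We regard a target as lying below the tail.

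All these bipartite graphs are chosen simple and biregular. This is possible because their degrees are at most $\kappa D$ and every block has at least $MD$ nodes. For $\kappa=1$, we use the same bipartite graph in both directions between a tail and a target.

A head is targeted by at most four tails. The contributions to $b(i,\cdot)/D$ are therefore as follows.

| Location of $i$ | From all blocks above | From each block below |
|---|---|---|
| head | $O(1/M)$ | $2\sigma$ |
| level $j<M^2$ | $2\sigma(1+1/j)$ | $2\sigma$ |
| tail | $2\sigma'$ | $(1+\kappa)/2-\sigma'$ |

So far, the in-degree is at most $D$ in a tail, and at most $(2\sigma+O(1/M))D\le D$ elsewhere. The out-degree exceeds the in-degree only in tails, and there by at most $(\kappa-1)D$.

*Completing the degrees.* Let $\Sigma=O(N)$ be the total missing in-degree. It is even, since the blocks have even sizes. For fixed $D$, the algorithm of [4] constructs in deterministic polynomial time a simple $D$-regular graph, of any prescribed size up to a constant factor, whose second eigenvalue is at most $2\sqrt D$. Add such a graph, called the *ground*, with $n_0=\Theta(N)$ nodes and $n_0\ge2\Sigma$.

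A greedy matching in the ground has at least $n_0/4$ edges. Delete $\Sigma/2$ of these edges, and join each freed endpoint by an edge to a block node with missing in-degree. All in-degrees now equal $D$, the digraph is $\kappa$-balanced, and $n=\Theta(N)$. For $\kappa=1$ it is a simple graph.

*Proof of (i).* Let $S$ be the closed set from Proposition 2(i), and let $C$ be the union of all blocks of its gates. Every tail in $C$ has a target in $C$. By the table and (3), a tail node has

$$b(i,C)/D\ge\sigma'+(1+\kappa)/2>1-\gamma.$$

Every other member has $b(i,C)/D\ge4\sigma>1-\gamma$. Thus $C$ is a $\gamma$-community, and $|C|=O(N^{\epsilon/2})\le n^\epsilon$ for large $N$.

*Proof of (ii).* Choose the constant $\delta$ so that $\delta n<\min\{(1-\beta)n_0/4,\ N/12\}$. Let $C$ be a $\beta$-community with $|C|\le\delta n$.

By the eigenvalue bound, a non-empty set $A$ of ground nodes induces average degree at most $D|A|/n_0+2\sqrt D$. Each ground node has at most one neighbor in the blocks. If $C$ met the ground, some member $i$ would therefore satisfy

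$$b(i,C)\le\tfrac{1-\beta}{2}D+4\sqrt D+2\le(1-\beta)D,$$

since $D$ is large. This contradicts (1), so $C$ lies in the blocks.

Call a block *occupied* if it meets $C$. By (3) and the choice of $M$, both $2\sigma+O(1/M)$ and $2\sigma'$ are less than $1-\beta$. The table and (1) now give three implications:

- If a head is occupied, so are both blocks directly below it.
- If an intermediate block is occupied, so is the block below it.
- If a tail is occupied, so is one of its targets.

Hence the gates with occupied heads form a non-empty closed set. It has at most $|C|<N/12$ gates, and Proposition 2(ii) applies. ■

## VI. Where witness-preserving hardness ends

The tail of an OR gate has two alternative ways to meet the promise, and fails (1) when it has neither. This is impossible once $\beta\ge\kappa+2\gamma$, because what the two alternatives share is then sufficient. We show that this obstacle applies to every witness-preserving reduction.

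**Lemma 2** *Let $C$ be a random $\gamma$-community of a $\kappa$-balanced digraph, with an arbitrary distribution. Suppose $C$ always contains a node $o$ and has at most $k$ nodes. Then*

$$H:=\{j\mid\Pr[j\in C]\ge1/k\}$$

*contains a $(\kappa+2\gamma)$-community.* □

PROOF Let $C'$ be an independent copy of $C$, and put $x_j:=\Pr[j\in C]$. Since $\sum_jx_j\le k$ and $x_j<1/k$ outside $H$,

$$\mathbb E\,|(C\cap C')\setminus H|=\sum_{j\notin H}x_j^2<1.$$

So some outcome has $C\cap C'\subseteq H$. This intersection contains $o$, and each of its members $i$ satisfies

$$b(i,C\cap C')\ge b(i,C)+b(i,C')-b(i,V)>\bigl(2(1-\gamma)-(1+\kappa)\bigr)d_i.$$

The right-hand side equals $(1-\kappa-2\gamma)d_i$. ■

Membership frequencies alone therefore determine a small community. They can be estimated from samples in such a way that the result does not depend on which samples were drawn.

PROOF (THEOREM 3) If one-way functions exist, there is a signature scheme with stateless signing and deterministic verification that is existentially unforgeable under chosen-message attack [5], [6, Section 6.4]. We use the supposed reduction to break it.

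Let $\lambda$ be the security parameter. From the public key, the Cook–Levin construction gives a formula $\varphi$ and polynomial-time maps, in both directions, between its satisfying assignments and the validly signed $\lambda$-bit messages. Apply the first map of the reduction to obtain a digraph and $k$, with $n=\lambda^{O(1)}$.

*A signed message determined by the keys.* Fix the keys. Sign a uniformly random message, and let $C$ be the $\gamma$-community that the second map produces from it. Put $y_{ij}:=\Pr[i,j\in C]$. Since $C$ is non-empty, some node $o$ has $y_{oo}\ge1/n$.

Let $\zeta:=1/(10n^3)$. The interval $[y_{oo}/(2k),\,y_{oo}/k]$ has length at least $5n\zeta$, so it contains at least $5n$ multiples of $\zeta$. At most $3n$ multiples lie within distance $\zeta$ of some $y_{oj}$. Fix a multiple $\theta$ in the interval that is farther than $\zeta$ from all of them, and set

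$$H^*:=\{j\mid y_{oj}\ge\theta\}.$$

By Lemma 2, applied conditionally on $o\in C$, the set $H^*$ contains a $\beta$-community. Also,

$$|H^*|\le ky_{oo}/\theta\le2k^2\le k^c.$$

The third map thus turns the $\beta$-core of $H^*$ into a validly signed message $\mu^*$. The choices of $o$, $\theta$ and $\mu^*$ depend only on the keys.

*The forger.* The forger requests signatures on $\lambda\zeta^{-2}$ independent uniform messages. It turns them into communities and computes the empirical frequencies $\hat y_{ij}$. For every node $i$ and every multiple $\theta'\in(0,1]$ of $\zeta$, it applies the third map to the $\beta$-core of $\{j\mid\hat y_{ij}\ge\theta'\}$, if that core exists and has at most $k^c$ nodes. It outputs any validly signed message so obtained that it did not request. This takes polynomial time.

By Hoeffding's inequality, $|\hat y_{oj}-y_{oj}|\le\zeta$ for all $j$, except with probability $2ne^{-2\lambda}$. In that case the trial $(i,\theta')=(o,\theta)$ produces exactly $H^*$, and hence a signature on $\mu^*$. The requested messages are independent of $\mu^*$, so they include it with probability at most $\lambda\zeta^{-2}2^{-\lambda}$. The forger succeeds with probability $1-o(1)$, a contradiction. ■

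## Appendix A: Comparison with earlier work

Partitioning a graph into web communities is NP-hard [3]. So is finding a smallest defensive alliance [7], which is nearly the same object as a smallest web community. The smallest subgraph of minimum degree $d\ge3$ has no constant-factor approximation unless P = NP [8]. These results keep the membership condition exact. Theorem 2 gives a size gap of $n^\epsilon$ against $\Omega(n)$ while relaxing the condition up to the threshold. Phase transitions for planted dense subgraphs [9] assume the hardness of planted clique. The quasi-polynomial lower bound of [10] concerns a different notion of community.

Lemma 1 and Proposition 2 are tools, proved here in the form we need. The contribution claimed is the location of the two thresholds.

The random walk argument in Lemma 1 follows [11–13], except that it is applied to the walk confined to the unknown community. Improving a candidate set by maxflow is the idea of [14]. A recent local algorithm for dense subgraphs is given in [15].

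Proposition 2 is a cyclic form of the minimum monotone satisfying assignment problem. The bound $2^{\log^{1-o(1)}N}$ of [16] is too weak for our purpose, and the polynomial bounds discussed in [17] rest on average-case conjectures. Isolating candidates by hashing inside a monotone circuit is an idea of Marx [18]. Gap amplification by dispersers and by expander-based composition appears in [19, 20].

Mazor and Pass [21] ruled out Levin reductions to a gap version of circuit minimization, assuming indistinguishability obfuscation and one-way functions. Theorem 3 is a statement of the same kind. Its use of signatures resembles lower bounds for private synthetic data [22], and its choice of a stable cutoff follows reproducible estimation [23].

## Appendix B: Proofs

### A. Proof of Lemma 1

Let $C$ be the promised community, and put $e_i:=b(i,C)$ for $i\in C$. By (1) and balance,

$$e_i>(1-\gamma)d_i\ge\rho\,b(i,V).\tag{4}$$

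Choose $o\in C$ with the largest $e_o$, and scale the weights so that $e_o=1$. Let $L$ be the lazy walk on $C$ with $L_{ii}=1/2$ and $L_{ij}=b_{ij}/(2e_i)$. By (4), $K_{ij}\ge\rho L_{ij}$ for $i,j\in C$.

Use the inner product $\langle g,g'\rangle:=\sum_{i\in C}e_ig_ig'_i$. Then $L$ is self-adjoint with spectrum in $[0,1]$, and

$$\mathcal E(g):=\sum_{\{i,j\}\subseteq C}b_{ij}(g_i-g_j)^2=2\langle g,(I-L)g\rangle\le2(\|g\|^2-\|Lg\|^2).$$

The vectors $u_t:=L^t\mathbf 1_o$ have entries in $[0,1]$. They satisfy $e_iu_t(i)=L^t(o,i)$, so $\langle u_t,\mathbf 1\rangle=1$. We have $\|u_0\|^2=1$, and Cauchy–Schwarz gives $\|u_t\|^2\ge1/k$. Hence some $t<T$ has $\|u_{t+1}\|^2\ge k^{-1/T}\|u_t\|^2$. For $u:=u_t$, this gives

$$\mathcal E(u)\le\frac{2\ln k}{T}\|u\|^2\le\frac{\eta^2}{16}\|u\|^2.$$

Let $\xi:=\eta^2/(16k^2)$. Define $g_i:=\max\{u(i)-1/(8k),0\}$ if $e_i\ge\xi$, and $g_i:=0$ otherwise. Truncation does not increase differences, and the nodes with $e_i<\xi$ have total weight at most $k\xi$. Therefore

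$$\mathcal E(g)\le\mathcal E(u)+k\xi\le\frac{\eta^2}{8}\|u\|^2,\qquad \|g\|^2\ge\|u\|^2-\frac1{4k}-k\xi\ge\frac12\|u\|^2.$$

By Cauchy–Schwarz again,

$$\sum_{\{i,j\}\subseteq C}b_{ij}|g_i^2-g_j^2|\le\sqrt{2\mathcal E(g)}\,\|g\|\le\eta\|g\|^2.$$

Integrating over the level sets of $g^2$ gives a non-empty $A$ in the support of $g$ with $b(A,C\setminus A)\le\eta\sum_{i\in A}e_i$. By (4),

$$2w(A,A)\ge(1-\eta)\sum_{i\in A}e_i>(1-\eta)(1-\gamma)d(A)=2(1-\beta)d(A).$$

So $f_\beta(A)<0$ by (2). Finally, every $i\in A$ has $K^t(o,i)\ge\rho^Te_iu(i)\ge\rho^T\xi/(8k)=\pi$, so $A\subseteq H_o$. ■

### B. Proof of Proposition 2

The notation in this proof is local. Fix a large integer $s$ and put $t:=s^2$. By adding unused variables, assume that $\varphi$ has $m\ge t+s+3$ variables and between one and $m$ clauses, with $m$ as large as needed. Let $u$ be the least power of two with $u\ge mt$, and set

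$$h:=u^s,\qquad q:=u^{s+1},\qquad\mathbb F:=\mathbb F_q.$$

The constants hidden in $q^{O(s)}$ below are absolute.

Let $\mathcal P$ be the set of polynomials over $\mathbb F$ of degree less than $m$. Fix an irreducible polynomial $E$ of degree $m$, which can be found in polynomial time [25]. For $g\in\mathcal P$ and $x\in\mathbb F$, define

$$\Gamma_r(g,x):=(x,g_0(x),\dots,g_{r-1}(x)),\qquad g_j:=g^{h^j}\bmod E.$$

By [24, Theorem 3.3], every $A\subseteq\mathcal P$ with $|A|\le h^r$ satisfies

$$|\Gamma_r(A\times\mathbb F)|\ge\bigl(q-(m-1)(h-1)r\bigr)|A|.$$

Since $q\ge mth$, it follows that

$$|\Gamma_r(A\times\mathbb F)|\ge\min\{|A|,h^r\}\qquad\text{for all }A\subseteq\mathcal P,\ r\le t.\tag{5}$$

Also, $g\mapsto g_j(x)$ is additive because $h$ is a power of two, as observed in [26].

**Step 1: A monotone circuit.** We construct an acyclic AND/OR circuit $B$ with $q^{O(s)}$ links and input set $J:=\{1,\dots,m\}\times\mathbb F^{s+1}$. It has two properties:

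(a) A satisfying assignment yields an accepted set of $mq$ inputs.

(b) An accepted set of fewer than $h^s$ inputs yields a satisfying assignment.

Identify a string $a\in\{0,1\}^i$ with the polynomial $\sum_{j\le i}a_jY^{j-1}$. We use two kinds of *tests* on strings. For $x\in\mathbb F$, let $\tau_x(a):=\Gamma_s(a,x)$. For a clause $\ell$, let $\tau_\ell(a)\in\{0,1\}$ indicate whether the partial assignment $a$ makes a literal of $\ell$ true. When a bit $b$ is appended in position $i$, the value $y$ of any test $\tau$ changes to a value $\mathrm{up}_\tau(i,b,y)$ that is computable without knowing $a$. For $\tau_x$, this follows from additivity.

Let $\mathbb K:=\mathbb F_{q^{2s}}$. For each $z\in\mathbb K$, build a separate family of gates, indexed by $1\le i\le m$, $v\in\mathbb K$, a test $\tau$ and a value $y$:

$$\begin{aligned}
U_i(v,\tau,y)&:=\bigvee_{(b,y'):\ \mathrm{up}_\tau(i,b,y')=y}R_{i-1}(v-bz^{i-1},\tau,y'),\\
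G_i(v)&:=\bigwedge_{x\in\mathbb F}\ \bigvee_{y}\bigl(U_i(v,\tau_x,y)\wedge\mathrm{input}(i,y)\bigr),\\
R_i(v,\tau,y)&:=U_i(v,\tau,y)\wedge G_i(v).
\end{aligned}$$

Here $R_0(v,\tau,y)$ is the constant that is true exactly when $v=0$ and $y$ is the value of $\tau$ on the empty string. An empty OR is false. The output is

$$\bigwedge_z\ \bigvee_v\ \bigwedge_\ell R_m(v,\tau_\ell,1).$$

For (a), let $a$ satisfy $\varphi$, and take the inputs $(i,\tau_x(a_{\le i}))$ for all $i$ and $x$. By induction on $i$, the gate $R_i(a_{\le i}(z),\tau,\tau(a_{\le i}))$ is true for all $z$ and $\tau$. Hence the output is true.

For (b), let $X$ be an accepted set with $|X|<h^s$. Let $\mathcal L_0$ consist of the empty string, and define

$$\mathcal L_i^+:=\mathcal L_{i-1}\times\{0,1\},\qquad \mathcal L_i:=\{a\in\mathcal L_i^+\mid(i,\tau_x(a))\in X\ \ \forall x\}.$$

By (5), $|\mathcal L_i|<h^s$, so these lists can be computed in polynomial time. Two distinct strings of the same length agree, as polynomials, at fewer than $m$ points. Since $2m^2h^{2s}<|\mathbb K|$, some $z$ makes $a\mapsto a(z)$ injective on each $\mathcal L_i^+$. Consider the gates for this $z$.

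We claim that if $R_i(v,\tau,y)$ is true, then some $a\in\mathcal L_i$ has $a(z)=v$ and $\tau(a)=y$. This holds for $i=0$. If it holds for $i-1$, then every true gate $U_i(v,\tau,y)$ has such a string $a$ in $\mathcal L_i^+$. By injectivity, $a$ depends only on $v$. If $G_i(v)$ is also true, then $(i,\tau_x(a))\in X$ for every $x$, so $a\in\mathcal L_i$. This proves the claim.

Since the output is true, there is one $v$ for which all gates $R_m(v,\tau_\ell,1)$ are true. By the claim and injectivity, a single string in $\mathcal L_m$ satisfies every clause. This proves (b).

Finally, replace the constant true by the OR of all inputs, and false by the AND of all inputs. This changes nothing when $0<|X|<|J|$, and the resulting circuit rejects the empty set. Since both $mq$ and $h^s$ are less than $|J|$, (a) and (b) still hold.

**Step 2: Composition.** Let $\Omega:=\mathbb F^{t+1}$. Fix an injection $\iota:\Omega\times J\to\mathcal P$, which exists because $|\Omega||J|\le q^{t+s+3}\le q^m$. Let $\Delta\subseteq\Omega$ be the set of sums of $s+1$ vectors of the form $y(1,x,\dots,x^t)$ with $x,y\in\mathbb F$. For each $\omega\in\Omega$, create the following gates:

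- For $0\le r<s$, the gate $Z_r(\omega)$ is the output of a private copy of $B$. Input $j$ of this copy is replaced by the gate $\bigwedge_xZ_{r+1}(\Gamma_t(\iota(\omega,j),x))$.
- The gate $Z_s(\omega)$ is $\bigwedge_{\omega'\in\Delta}Z_{s+1}(\omega+\omega')$.
- The gate $Z_{s+1}(\omega)$ begins a private path of $W$ single-child gates. The last of them has child $Z_0(0)$.

Here $W$ is the number of links leaving gates outside the paths, divided by $|\Omega|$ and rounded up. Thus $W=q^{O(s)}$, and there are at most $2W|\Omega|$ links in all.

Given a satisfying assignment, build a closed set starting from $Z_0(0)$. In each copy of $B$ that is reached, take the gates that are true under the input set of (a). Each such copy reaches at most $mq^2\le q^3$ gates of the next layer. So at most $q^{3s}$ gates $Z_s(\omega)$ are reached, and each requires at most $q^{2s+2}$ paths. The closed set has $q^{O(s)}$ gates and links.

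Conversely, let $S$ be closed. It contains a directed cycle, and every cycle passes through $Z_0(0)$. Put $A_r:=\{\omega\mid Z_r(\omega)\in S\}$. For $r<s$ and $\omega\in A_r$, the input gates of that copy which lie in $S$ form an accepted set. If one of these sets has fewer than $h^s$ elements, (b) yields a satisfying assignment.

Otherwise, (5) gives $|A_{r+1}|\ge\min\{h^s|A_r|,h^t\}$ for $r<s$. Since $A_0$ is non-empty,

$$|A_s|\ge h^t=q^t/u^t\ge q^{t-s}=|\Omega|\,q^{-(s+1)}.$$

For uniform $x$ and $y$, a non-trivial additive character of $\Omega$ has mean in $[0,t/q]$ on $y(1,x,\dots,x^t)$. Indeed, as in [27], the mean is the probability that a non-zero polynomial of degree at most $t$ vanishes at $x$. Since $t/q\le q^{-1/2}$, a sum of $s+1$ independent such vectors has all non-trivial Fourier coefficients at most $q^{-(s+1)/2}$.

Add this sum to a uniform element of $A_s$. By Parseval's identity, the result has collision probability at most

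$$\frac1{|\Omega|}+\frac{q^{-(s+1)}}{|A_s|}\le\frac2{|\Omega|}.$$

Hence $|A_{s+1}|\ge|A_s+\Delta|\ge|\Omega|/2$, and so $|S|\ge W|\Omega|/2$.

**Step 3: Bounded degrees.** Replace the links from each gate to its children by a balanced binary tree of gates of the same type. Then replace the links from its parents by a balanced binary in-tree of single-child gates. The resulting number $N$ of gates satisfies

$$q^{s^2}\le N\le6W|\Omega|,$$

which is polynomial in $m$ for fixed $s$.

A closed set of the new network restricts to a closed set of the old one. If it has fewer than $N/12\le W|\Omega|/2$ gates, Step 2 yields a satisfying assignment. This proves (ii).

Each old link becomes a path of length $O(\log N)$. A satisfying assignment therefore gives a closed set with $q^{O(s)}\log N=N^{O(1/s)}$ gates. Choosing $s$ large enough proves (i). ■
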